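\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tg}{\widetilde{\nabla}}
\DeclareMathOperator{\Compl}{Compl}

\title[Relative Inexactness in Arbitrary Norms]{Relative Inexactness in Arbitrary Norms: Covering-Number Bounds for Relatively Smooth and Strongly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
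In this paper, we study unconstrained minimization of functions that are smooth and strongly convex relative to a homogeneous prox-function. The only information is a gradient with relative error $\alpha<1$, measured in the dual of an arbitrary norm on $\R^n$. We bound the number of queries from both sides in terms of one geometric quantity: the number of unit balls needed to cover an affine section of the dual ball of radius $\alpha$, when their centers must lie in the same affine subspace. Suppose that the condition number and the inverse accuracy are fixed and large enough, and that the range and the modulus of smoothness of the prox-function are fixed. Then the two quantities are polynomially equivalent, up to a factor $n$ and an arbitrarily small change of $\alpha$.

For smooth strongly convex problems with condition number and inverse accuracy polynomial in $n$, we obtain two consequences. For every norm at Banach--Mazur distance at least $n^\delta$ from the Euclidean one, all randomized methods need $\exp(n^c)$ queries above a level $\alpha(\delta)<1$. For every polyhedral norm with at most $\exp(n^{1-\delta})$ vertices or facets, the passage from polynomially many to $\exp(n^c)$ queries occurs exactly at $\alpha=1/2$.
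\end{abstract}

\maketitle

\section{Introduction}

Mirror descent \cite{Nemirovsky1983,Beck2003} adapts a first-order method to a problem through the choice of a norm and of a prox-function. Its analysis extends to objectives that are smooth and strongly convex only relative to the prox-function \cite{Bauschke2017,Lu2018}. Neither such an objective nor its gradient has to be Lipschitz continuous. With exact gradients, the method converges linearly, at a rate that depends only on the relative condition number.

In inverse problems, in PDE-constrained optimization and in low-precision arithmetic, the gradient is known only approximately; see, for example, \cite{Baraldi2023,Matyukhin2021,Vasin2025}. A standard model, going back to Polyak \cite{Polyak1987}, is the relative inexactness
\begin{equation}\label{eq_inexact}
    \|\tg f(x)-\nabla f(x)\|_*\le\alpha\|\nabla f(x)\|_*,\qquad \alpha\in[0,1).
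\end{equation}
For the Euclidean norm, the gradient method converges linearly on smooth strongly convex functions for every $\alpha<1$, in every dimension \cite{Polyak1987,deKlerk2020}. Later work has therefore concentrated on how much acceleration survives. Upper bounds are given in \cite{Gannot2022,Kornilov2025,Vasin2025,Vasin2026Adaptive}, and a lower bound for linear-span methods in \cite{Vasin2026Potential}. All these bounds are polynomial in the condition number.

Recently, Alkousa and Stonyakin \cite{Alkousa2026} considered the model \eqref{eq_inexact} in an arbitrary norm. For relatively $\mu$-strongly convex functions, and with no Lipschitz assumption, they proved that mirror descent satisfies
\begin{equation}\label{eq_source}
\begin{aligned}
    f(\widehat x)-f(x_*)&\le\frac{4(1+\alpha)^2}{\mu N(N+1)}\sum_{k=1}^N\|\nabla f(x_k)\|_*^2\\
    &\quad+\frac{2\alpha^2}{\mu N(N+1)}\sum_{k=1}^Nk\|\nabla f(x_k)\|_*^2 .
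\end{aligned}
\end{equation}
This holds for all $\alpha<1$, but the second term need not tend to zero. For non-differentiable functions such a term is unavoidable (Remark~\ref{rem_nonsmooth}). For smooth unconstrained problems in the Euclidean norm it can be removed. This raises the question of what happens in the other norms, for which mirror descent was designed. Which levels $\alpha$ can be handled efficiently by some method, and which property of the norm decides this?

In this paper, we answer the question in terms of a covering number. Let $\cN(\E^*,\alpha)$ be the least $N$ with the following property: for every affine subspace $W$ of the dual space, the intersection of $W$ with a ball of radius $\alpha$ can be covered by $N$ unit balls \emph{with centers in $W$}. In a Euclidean space one ball is enough. Let $\Compl(\alpha,\kappa,\varepsilon)$ be the number of queries needed to reach the relative accuracy $\varepsilon$ on unconstrained problems with relative condition number $\kappa$. For every norm, every prox-function that is homogeneous of degree two, every small $\gamma>0$, large enough $\kappa$ and $\varepsilon\le1/\kappa$, we prove that
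\begin{equation}\label{eq_main}
    \frac16\left(\frac{\cN(\E^*,\alpha-\gamma)}{2n\ln(6/\gamma)}\right)^{1/D_1}
    \le\Compl(\alpha,\kappa,\varepsilon)\le\big(2\,\cN(\E^*,\alpha+\gamma)\big)^{D_2}
\end{equation}
(Theorems~\ref{theo_lower} and~\ref{theo_upper}). The exponents depend on $\gamma$ and on the range and the modulus of smoothness of the prox-function, and $D_2$ also depends on $\kappa$ and $\varepsilon$. They do not otherwise depend on the space. The lower bound holds for all randomized methods, and the upper bound is attained by a deterministic one.

A second form of the lower bound does not involve the modulus of smoothness. Combining it with Pisier's theorem on $\ell_p$-subspaces \cite{Pisier1983}, we obtain the following results for smooth strongly convex functions with condition number at most $n^3$, relative accuracy $n^{-2}$, and large $n$ (Theorem~\ref{theo_levels} and Corollary~\ref{cor_levels}).
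\begin{enumerate}
\item For every $\delta\in(0,1/2]$ there is $\alpha(\delta)<1$ such that every norm at Banach--Mazur distance at least $n^\delta$ from the Euclidean norm requires $\exp(n^c)$ queries at each fixed level $\alpha>\alpha(\delta)$. Thus Polyak's range $\alpha<1$ can extend only to norms within distance $n^{o(1)}$ of a Euclidean one. We have $1-\alpha(\delta)$ of order $\delta^2$, and this order is the best possible.
\item If the unit ball is a polytope with at most $\exp(n^{1-\delta})$ vertices or facets, or is within a constant factor of such a polytope, then the critical level is exactly $1/2$. This includes the nuclear and spectral norms.
\end{enumerate}

Several ingredients are classical. The question whether one ball is enough is the subject of the characterizations of inner product spaces by Klee \cite{Klee1960} and Garkavi \cite{Garkavi1964}. Hiding a random perturbation of the objective below the error of the oracle is a known way to prove lower bounds; see \cite{Singer2015} for inexact function values. Our upper bound uses the mistake bound for the mirror descent form of the perceptron \cite{Grove2001}. The level $\alpha(\delta)$ is expressed through Franchetti's constant \cite{Franchetti1990}.

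The paper has the following structure. Section~\ref{sect_basics} fixes the model and introduces the covering number. Section~\ref{sect_lower} contains the lower bounds, and Section~\ref{sect_upper} the method and its analysis. In Section~\ref{sect_levels}, we estimate the covering number and deduce the two results listed above.

\section{Fundamentals}\label{sect_basics}

Throughout, $(\E,\|\cdot\|)$ is a real normed space of dimension $n$ with dual $(\E^*,\|\cdot\|_*)$. All balls are closed, and $B(c,r)$ is the ball of $\E^*$ with center $c$ and radius $r$. We write $d(\E)$ for the Banach--Mazur distance from $\E$ to $\ell_2^n$. By John's theorem, $d(\E)\le\sqrt n$. For a differentiable convex function $h$, put
$$
    V_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
$$

\noindent\textbf{Prox-functions.} In this paper, a prox-function is a differentiable function $\psi:\E\to\R$ such that
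$$
    V_\psi(y,x)\ge\tfrac12\|y-x\|^2,\qquad \psi(tx)=t^2\psi(x),\qquad\forall x,y\in\E,\ t\in\R .
$$
Its \emph{range} is $\Theta=2\max_{\|x\|\le1}\psi(x)\ge1$. The function $\sqrt{2\psi}$ is a norm, and
\begin{equation}\label{eq_psi}
    \tfrac12\|x\|^2\le\psi(x)\le\tfrac\Theta2\|x\|^2,\qquad
    \tfrac1{2\Theta}\|s\|_*^2\le\psi^*(s)\le\tfrac12\|s\|_*^2 ,
\end{equation}
where $\psi^*$ is the conjugate function. The gradient of $\psi^*$ is $1$-Lipschitz. A \emph{modulus of smoothness} of $\psi$ is a non-decreasing function $\omega$ such that $\omega(t)\to0$ as $t\to0$ and
\begin{equation}\label{eq_modulus}
    V_\psi(x+tu,x)\le t\,\omega(t),\qquad \|x\|\le1,\ \|u\|=1,\ 0<t\le1 .
\end{equation}
Every prox-function has one, since $\nabla\psi$ is continuous. Every space has a quadratic prox-function with $\Theta=d(\E)^2\le n$. For $\ell_p$ and Schatten-$p$ norms with $1<p\le2$, one can take $\psi(x)=\|x\|^2/(2p-2)$, and then $\Theta$ and $\omega$ depend only on $p$. A multiple of the same function serves for every norm within a constant factor of these.

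\medskip
\noindent\textbf{The problem.} We consider $\min_{x\in\E}f(x)$, where $f$ belongs to the class $\cF(\psi,\kappa)$ of differentiable functions with
\begin{equation}\label{eq_class}
    V_\psi(y,x)\le V_f(y,x)\le\kappa V_\psi(y,x),\qquad\forall x,y\in\E .
\end{equation}
Thus the constant of relative strong convexity is normalized to $1$. The minimizer is denoted by $x_*$. An \emph{$\alpha$-oracle} for $f$ is any Borel map $\tg f:\E\to\E^*$ satisfying \eqref{eq_inexact}. A method queries the oracle at arbitrary points, adaptively and possibly at random. It receives no function values. Its output $\widehat x$ is one of the queried points, a convention that costs at most one query.

We denote by $\Compl(\alpha,\kappa,\varepsilon)$ the least number of queries with which some method achieves
\begin{equation}\label{eq_goal}
    f(\widehat x)-f(x_*)\le\varepsilon\big(f(0)-f(x_*)\big)
\end{equation}
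with probability at least $1/2$, for every $f\in\cF(\psi,\kappa)$ and every $\alpha$-oracle. For $\alpha=0$, mirror descent achieves \eqref{eq_goal} in $\mathcal O(\kappa\ln(2\kappa/\varepsilon))$ steps in every space \cite{Lu2018}.

\begin{remark}\label{rem_nonsmooth}
Some smoothness is needed for the problem to be solvable at all. In the Euclidean plane, consider
$$
    f_b(x)=|x_1|+\tfrac12x_1^2+\tfrac12(x_2-b)^2,\qquad |b|\le\alpha .
$$
With $\operatorname{sign}0=1$, the vector $(x_1+\operatorname{sign}x_1,\,x_2)$ approximates a subgradient of every $f_b$ at $x$ with relative error at most $\alpha$. Hence no method can determine the minimizer $(0,b)$.
\end{remark}

\noindent\textbf{The covering number.} Let $X$ be a finite-dimensional normed space with unit ball $B_X$, and let $0<\alpha\le1$. We define $\cN(X,\alpha)$ as the least integer $N\ge1$ such that, for every affine subspace $W\subset X$, there are $c_1,\ldots,c_N\in W$ with
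\begin{equation}\label{eq_cover}
    W\cap\alpha B_X\subset\bigcup_{i=1}^N(c_i+B_X).
\end{equation}
By translation and scaling, the intersection of $W$ with any ball of radius $r$ is then covered by $N$ balls of radius $r/\alpha$ with centers in $W$.

\begin{lemma}\label{lem_cover}
\begin{enumerate}
\item $\cN(X,\alpha)$ is non-decreasing in $\alpha$ and is at most $3^{\dim X}$. It equals $1$ if $\alpha\le1/2$ or if $X$ is Euclidean.
\item If $Y$ is within Banach--Mazur distance $\lambda$ of a subspace or a quotient of $X$, then $\cN(Y,\alpha/\lambda)\le\cN(X,\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Monotonicity is clear. As centers one can take a maximal $1$-separated subset of the section, which has at most $3^{\dim X}$ points by comparison of volumes. If $\alpha\le1/2$, any point of the section is enough. In a Euclidean space, the point of $W$ nearest to the origin is enough.

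(2) Let first $\lambda=1$. For a subspace there is nothing to prove. For a quotient map $\Pi:X\to Y$ and an affine subspace $W\subset Y$, we have $\Pi(\Pi^{-1}W\cap\alpha B_X)=W\cap\alpha B_Y$. So $\Pi$ maps a cover of the first section to a cover of the second. Finally, suppose that two unit balls in one space satisfy $B\subset B'\subset\lambda B$. Then $(\alpha/\lambda)B'\subset\alpha B$ and $c+B\subset c+B'$, which gives the general case.
\end{proof}

\section{Lower bounds for relatively strongly convex functions with relative inexactness}\label{sect_lower}

We first pass from a section that is hard to cover to a finite set on which every ball is small. This is the greedy covering argument of \cite{Lovasz1975}.

\begin{lemma}\label{lem_spread}
Let $0<\gamma<\alpha<1$, and put
\begin{equation}\label{eq_M}
    M=\frac{\cN(\E^*,\alpha-\gamma)}{2n\ln(6/\gamma)} .
\end{equation}
There are an affine subspace $W\subset\E^*$ and a finite non-empty set $S\subset W\cap B(0,\alpha-\gamma/2)$ such that $|S\cap B(c,1)|\le|S|/M$ for all $c\in W$.
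\end{lemma}

\begin{proof}
Take a non-empty section $W_0\cap B(0,\alpha-\gamma)$ that requires $\cN(\E^*,\alpha-\gamma)$ balls. Let $S_0$ be a $\gamma/2$-net in this section with $|S_0|\le(6/\gamma)^n$, and let
$$
    \pi=\min_{\emptyset\ne S'\subset S_0}\ \max_{c\in W_0}\ \frac{|S'\cap B(c,1-\gamma/2)|}{|S'|} .
$$
Repeatedly choose a ball of radius $1-\gamma/2$, with center in $W_0$, that contains at least a fraction $\pi$ of the points of $S_0$ not yet covered. After at most $(1+\ln|S_0|)/\pi$ steps, $S_0$ is covered. The unit balls with the same centers cover the section. Therefore $\pi\le1/M$.

Now multiply $W_0$ and a minimizing set $S'$ by $(1-\gamma/2)^{-1}$. Since $(\alpha-\gamma)/(1-\gamma/2)\le\alpha-\gamma/2$, this gives $W$ and $S$.
\end{proof}

The next lemma constructs the hard functions. Their gradients contain a hidden vector $Z$, which the oracle replaces by a fixed vector $v$. The hidden vector is multiplied by a factor $\rho(x)$ that grows linearly in $x$. Because of this factor, the gradient of the strongly convex term stays below the error of the oracle even at distant queries.

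\begin{lemma}\label{lem_hard}
Let $0<\eta\le1/20$, $\alpha<1$, and
$$
    a=\frac{\eta}{\sqrt\Theta},\qquad \rho(x)=\sqrt{1+2a^2\psi(x)} .
$$
Let $v\in B(0,1)$, and let $Z$ be a random vector with finitely many values, all in $B(v,\alpha-10\eta)$. Let $P\ge0$ be a differentiable convex function with $P(0)=0$ and $V_P(y,x)\le\frac L2\|y-x\|^2$. Suppose that, for every fixed $x\in\E$, the vector $G=\nabla P(x)+\rho(x)Z$ satisfies
\begin{equation}\label{eq_mask}
    \|G\|_*\ge\rho(x)\qquad\text{and}\qquad|\langle Z,x\rangle|\le\eta\|G\|_*
\end{equation}
with probability at least $1-\pi$. Then $\Compl(\alpha,\kappa,\varepsilon)\ge1/(2\pi)$ for all $\kappa\ge(L+11)/a^2$ and $\varepsilon\le1/\kappa$.
\end{lemma}

\begin{proof}
Since $\sqrt{2\psi}$ is a norm, $\rho$ is convex. By \eqref{eq_psi},
\begin{equation}\label{eq_rho}
    \rho(x)\ge\max\{1,a\|x\|\},\qquad\|\nabla\rho(x)\|_*\le\eta .
\end{equation}
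Every value $z$ of $Z$ satisfies $\|z\|_*\le2$. Put $w(x)=\rho(x)+\langle z,x\rangle$, which is convex and $3$-Lipschitz, and define
\begin{equation}\label{eq_hard}
    f_z(x)=P(x)+\tfrac12w(x)_+^2+\tfrac12\rho(x)^2,
\end{equation}
where $t_+=\max\{t,0\}$.

\smallskip
\emph{Step 1: the condition number.} The three terms in \eqref{eq_hard} are convex and differentiable, and the last one equals $\frac12+a^2\psi$. Hence $V_{f_z}\ge a^2V_\psi$. By the chain rule, with all divergences taken at $(y,x)$,
\begin{align}
    V_{w_+^2/2}&\le w(x)_+V_\rho+\tfrac92\|y-x\|^2,\label{eq_V1}\\
    a^2V_\psi=V_{\rho^2/2}&=\rho(x)V_\rho+\tfrac12\big(\rho(y)-\rho(x)\big)^2 .\label{eq_V2}
\end{align}
From \eqref{eq_rho} we have $w(x)_+\le(1+2/a)\rho(x)$. So \eqref{eq_V2} gives
$$
    w(x)_+V_\rho\le(a^2+2a)V_\psi\le V_\psi .
$$
Using also $\|y-x\|^2\le2V_\psi$, we get $V_{f_z}\le(L+11)V_\psi$. Therefore $a^{-2}f_z\in\cF(\psi,\kappa)$. The factor $a^{-2}$ affects neither \eqref{eq_inexact} nor \eqref{eq_goal}, and we omit it below.

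\smallskip
\emph{Step 2: the common answer.} Say that $x$ is \emph{masked} for $z$ if \eqref{eq_mask} holds with $Z=z$. At such a point,
$$
    \nabla f_z(x)-G=\big(w(x)_+-\rho(x)\big)\big(z+\nabla\rho(x)\big)+2\rho(x)\nabla\rho(x),
$$
and $|w(x)_+-\rho(x)|\le|\langle z,x\rangle|$. Thus
\begin{equation}\label{eq_close}
    \|\nabla f_z(x)-G\|_*\le3|\langle z,x\rangle|+2\eta\rho(x)\le5\eta\|G\|_* .
\end{equation}
The vector $A(x)=\nabla P(x)+\rho(x)v$ does not depend on $z$. Since $\|A(x)-G\|_*\le(\alpha-10\eta)\rho(x)$, at a masked point we find
$$
    \|A(x)-\nabla f_z(x)\|_*\le(\alpha-5\eta)\|G\|_*\le\alpha(1-5\eta)\|G\|_*\le\alpha\|\nabla f_z(x)\|_* .
$$
Consequently, the map that equals $A$ at masked points and $\nabla f_z$ elsewhere is an $\alpha$-oracle for $f_z$.

\smallskip
\emph{Step 3: masked points are not solutions.} Let $x$ be masked, and let $t=\|y-x\|$. We have $V_\rho(y,x)\le2\eta t$ and $w(x)_++\rho(x)\le(2+\eta)\|G\|_*$. So \eqref{eq_V1} and \eqref{eq_V2} give
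$$
    V_{f_z}(y,x)\le5\eta\|G\|_*t+\tfrac{L+10}2t^2 .
$$
Take $y=x-tu$, where $u$ is a unit vector with $\langle\nabla f_z(x),u\rangle=\|\nabla f_z(x)\|_*$. By \eqref{eq_close} and $\|G\|_*\ge1$,
$$
    f_z(x)-\min f_z\ge\max_{t\ge0}\left\{(1-10\eta)\|G\|_*t-\tfrac{L+10}2t^2\right\}\ge\frac1{8(L+10)} .
$$
On the other hand, $f_z(0)=1$ and $f_z\ge1/2$, so $f_z(0)-\min f_z\le1/2$. Since $\varepsilon\le1/\kappa<1/(4L+40)$, the point $x$ does not satisfy \eqref{eq_goal}.

\smallskip
\emph{Step 4: the number of queries.} Consider a method with $N$ queries. Fix its random seed, and run it with the answers $A(x)$. The resulting points do not depend on $Z$, so all of them are masked for $Z$ with probability at least $1-N\pi$. In that event, by induction, the method makes the same queries to the oracle of Step 2, and by Step 3 it fails. Averaging over the seed, we find a value $z$ for which the probability of success is at most $N\pi$. Hence $N\ge1/(2\pi)$.
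\end{proof}

\begin{theorem}\label{theo_lower}
Let $\psi$ be a prox-function on $\E$ with range $\Theta$ and modulus of smoothness $\omega$. Let $0<\gamma<\alpha<1$ and $\varepsilon\le1/\kappa$, and let $M$ be given by \eqref{eq_M}.
\begin{enumerate}
\item If $r\ge2$ and $\kappa\ge100(20/\gamma)^5\Theta^{3/2}r$, then
\begin{equation}\label{eq_lower1}
    \Compl(\alpha,\kappa,\varepsilon)\ge\tfrac14\min\{M,e^r\} .
\end{equation}
\item There is $D_1$, depending only on $\gamma$, $\Theta$ and $\omega$, such that for $\kappa\ge11(20/\gamma)^2\Theta$,
\begin{equation}\label{eq_lower2}
    \Compl(\alpha,\kappa,\varepsilon)\ge\tfrac16M^{1/D_1} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $M\ge1$. Let $\eta=\gamma/20$, let $a$ and $\rho$ be as in Lemma~\ref{lem_hard}, and take $W$ and $S$ from Lemma~\ref{lem_spread}. Note that $S\subset B(0,\alpha-10\eta)$.

\smallskip
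\textbf{(1)} Fix $s_0\in S$. Let $Z$ be uniform on $S-s_0$, and let $v=-s_0$. Then $Z$ lies in the linear subspace $W'=W-s_0$. Put
$$
    P(x)=\frac K2\big(\Ex|\langle Z,x\rangle|^r\big)^{2/r},\qquad K=\frac{24}{a\eta^2} .
$$
For $r\ge2$, half the squared $L_r$-norm has an $(r-1)$-Lipschitz gradient. Since $\|Z\|_*\le2$, we can take $L=4Kr$. Also, $\nabla P(x)\in W'$ for all $x$.

Fix $x$. The first inequality in \eqref{eq_mask} can fail only if $Z$ belongs to the unit ball with center $-\nabla P(x)/\rho(x)\in W'$. This has probability at most $1/M$. By Markov's inequality and the homogeneity of $P$,
\begin{equation}\label{eq_markov}
    \langle Z,x\rangle^2\le e^2\big(\Ex|\langle Z,x\rangle|^r\big)^{2/r}=\frac{e^2}K\langle\nabla P(x),x\rangle,
\end{equation}
except with probability at most $e^{-r}$.

Suppose that neither exception occurs. Then
$$
    \|\nabla P(x)\|_*\le\|G\|_*+2\rho(x)\le3\|G\|_*,\qquad\|x\|\le\rho(x)/a\le\|G\|_*/a .
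$$
So \eqref{eq_markov} gives
$$
    \langle Z,x\rangle^2\le\frac{3e^2}{Ka}\|G\|_*^2\le\eta^2\|G\|_*^2 .
$$
Thus Lemma~\ref{lem_hard} applies with $\pi=1/M+e^{-r}$. Since $(L+11)/a^2\le100\,r\,\Theta^{3/2}\eta^{-5}$, we get \eqref{eq_lower1}.

\smallskip
\textbf{(2)} Let $\theta=\eta a$, and choose $t\in(0,1]$ with $\omega(t)\le\theta/2$. Put
$$
    D_1=\lfloor1/(t\theta)\rfloor+1,\qquad\sigma=M^{-1/D_1} .
$$
We construct sets $S=S_0\supset S_1\supset\cdots$. Let $c_i$ minimize $\psi^*$ on the convex hull of $S_i$. If there is a unit vector $u$ for which the set
$$
    \{s\in S_i:\langle s-c_i,u\rangle>\theta\}
$$
has at least $\sigma|S_i|$ points, we call this set $S_{i+1}$. Otherwise we stop.

Consider one step, and let $x=\nabla\psi^*(c_i)$. Then $\|x\|\le\|c_i\|_*\le1$, and the optimality condition for $c_i$ gives $\langle c_{i+1}-c_i,x\rangle\ge0$. We also have
$$
    \psi^*(c_i)=\langle c_i,x\rangle-\psi(x),\qquad\psi^*(c_{i+1})\ge\langle c_{i+1},x+tu\rangle-\psi(x+tu).
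$$
Subtracting, and using \eqref{eq_modulus}, we find
$$
    \psi^*(c_{i+1})-\psi^*(c_i)\ge t\langle c_{i+1}-c_i,u\rangle-V_\psi(x+tu,x)\ge t\theta/2 .
$$
Since $0\le\psi^*(c_i)\le1/2$, the construction stops at some $i\le D_1-1$.

Let $Z$ be uniform on $S_i-c_i$, and take $v=-c_i$ and $P=0$. Since $c_i\in W$,
$$
    \Prob(\|Z\|_*\le1)\le\frac{|S|}{M|S_i|}\le\frac1{M\sigma^{D_1-1}}=\sigma .
$$
By the stopping rule, for every $x$ we have $|\langle Z,x\rangle|\le\theta\|x\|\le\eta\rho(x)$, except with probability at most $2\sigma$. Thus Lemma~\ref{lem_hard} applies with $L=0$ and $\pi=3\sigma$. This gives \eqref{eq_lower2}.
\end{proof}

\begin{remark}
The minimizers of the functions \eqref{eq_hard} satisfy $\rho^2\le2$, so they lie in the ball of radius $1/a$. The lower bounds therefore remain true for problems on a known compact convex set that contains this ball, which is the setting of \cite{Alkousa2026}. Since the gradient vanishes at the minimizer, the difficulty does not come from an active constraint.
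\end{remark}

\section{A Lipschitz-free method for every level of relative inexactness}\label{sect_upper}

In a general norm, an answer of the oracle need not determine a descent direction (Example~\ref{ex_blocks}). We show that it determines a list of directions containing one, and that the covering number controls the length of the list. The list is produced by mirror descent, used as a perceptron \cite{Grove2001}, and no queries are spent on it.

\begin{lemma}\label{lem_list}
Let $\alpha,\gamma>0$ with $\alpha+\gamma\le1$, and let $N=\cN(\E^*,\alpha+\gamma)$. For every non-zero $v\in\E^*$, there is a set $U(v)$ of at most $(2N)^{130\Theta/\gamma^2}$ unit vectors of $\E$ such that
\begin{equation}\label{eq_list}
    \|g-v\|_*\le\alpha\|g\|_*\quad\Longrightarrow\quad\max_{u\in U(v)}\langle g,u\rangle\ge\frac\gamma4\|g\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=\gamma/4$ and $T=\lfloor4\Theta/\theta^2\rfloor+1$. For every vector
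$$
    w=tv/\|v\|_*,\qquad t\in\theta\mathbb Z\cap[0,2],
$$
we build a tree of depth $T$ whose nodes are labeled by elements of $\E^*$. The root has label $0$. At a node of depth less than $T$ with label $s$, we put
$$
    y=\nabla\psi^*(s),\qquad W=\{c\in\E^*:\langle c,y\rangle=0\} .
$$
If $y\ne0$, we include $\pm y/\|y\|$ in $U(v)$. Next, we cover $W\cap B(w,\alpha+2\theta)$ by at most $N$ balls with centers $c\in W$ and radius
$$
    \frac{\alpha+2\theta}{\alpha+\gamma}\le1-2\theta .
$$
The children of the node receive the labels $s+c$. There are at most $T$ trees, so
$$
    |U(v)|\le2T^2N^T\le(2N)^{2T}\le(2N)^{130\Theta/\gamma^2} .
$$

Suppose that \eqref{eq_list} fails for some $g$. Then $g\ne0$. Put $\bar g=g/\|g\|_*$, and let $u_*$ be a unit vector with $\langle\bar g,u_*\rangle=1$. Since $\|v\|_*\le2\|g\|_*$, one of the vectors $w$ satisfies $\|\bar g-w\|_*\le\alpha+\theta$. We follow a path in its tree.

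At every node of depth less than $T$, we have $|\langle\bar g,y\rangle|\le\theta\|y\|$. Hence $\bar g$ is within $\theta$ of a point of $W$, and this point belongs to $B(w,\alpha+2\theta)$. So one of the centers satisfies $\|\bar g-c\|_*\le1-\theta$. For this center,
$$
    \langle c,u_*\rangle\ge\theta,\qquad\|c\|_*\le2,
$$
and therefore
$$
    \psi^*(s+c)\le\psi^*(s)+\langle c,y\rangle+\tfrac12\|c\|_*^2\le\psi^*(s)+2 .
$$
We move to the child $s+c$. After $T$ moves, the label satisfies $\|s\|_*\ge\langle s,u_*\rangle\ge T\theta$. By \eqref{eq_psi},
$$
    \frac{T^2\theta^2}{2\Theta}\le\psi^*(s)\le2T .
$$
This means $T\le4\Theta/\theta^2$, which contradicts the choice of $T$.
\end{proof}

We set $U(0)=\emptyset$ and use these lists in Algorithm~\ref{alg_search}.

\begin{algorithm}[!ht]
\caption{Descent along lists of directions.}\label{alg_search}
\begin{algorithmic}[1]
    \REQUIRE step size $h>0$, depth $T\ge1$.
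    \STATE Set $X_0=\{0\}$ and query $\tg f(0)$.
    \FOR{$k=0,1,\ldots,T-1$}
    \STATE $X_{k+1}=\{x-hu:\ x\in X_k,\ u\in U(\tg f(x))\}$,
    \STATE Query $\tg f(x)$ for all $x\in X_{k+1}$.
    \ENDFOR
    \RETURN a queried point $\widehat x$ with the smallest $\|\tg f(\widehat x)\|_*$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo_upper}
Let $\psi$ be a prox-function on $\E$ with range $\Theta$ and modulus of smoothness $\omega$. Let $\alpha,\gamma>0$ with $\alpha+\gamma\le1$, let $\kappa\ge1$, and let $0<\varepsilon<1$. There is $D_2$, depending only on $\gamma$, $\Theta$, $\omega$, $\kappa$ and $\varepsilon$, such that
\begin{equation}\label{eq_upper}
    \Compl(\alpha,\kappa,\varepsilon)\le\big(2\,\cN(\E^*,\alpha+\gamma)\big)^{D_2} .
\end{equation}
The bound is attained by Algorithm~\ref{alg_search}, with a step size proportional to $\|\tg f(0)\|_*$.
\end{theorem}

\begin{proof}
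By \eqref{eq_inexact},
\begin{equation}\label{eq_norms}
    (1-\alpha)\|\nabla f(x)\|_*\le\|\tg f(x)\|_*\le2\|\nabla f(x)\|_* .
\end{equation}
In particular, if $\tg f(0)=0$, then $x_*=0$. Otherwise, note that the class $\cF(\psi,\kappa)$ is invariant under the rescalings $f(x)\mapsto s^{-2}f(sx)$. So we may assume that $\|\tg f(0)\|_*=(1-\alpha)/2$. Then $\gamma/4\le\|\nabla f(0)\|_*\le1/2$. From \eqref{eq_class} with $x=0$, and from \eqref{eq_psi}, we get
\begin{equation}\label{eq_initial}
    \frac{\gamma^2}{32\kappa\Theta}\le f(0)-f(x_*)\le\frac18,\qquad f(x)\le f(0)\ \Longrightarrow\ \|x\|\le1 .
\end{equation}
Choose
$$
    \lambda=\frac{\gamma^2}8\sqrt{\frac\varepsilon{\kappa\Theta}},\qquad h\in(0,1]\ \text{ with }\ \kappa\,\omega(h)\le\frac{\gamma\lambda}8,\qquad T=\left\lceil\frac1{\gamma\lambda h}\right\rceil .
$$

Let $f(x)\le f(0)$ and $\|\nabla f(x)\|_*>\lambda$. By \eqref{eq_list}, \eqref{eq_class} and \eqref{eq_modulus}, some $u\in U(\tg f(x))$ satisfies
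$$
    f(x-hu)\le f(x)-\frac{\gamma\lambda h}4+\kappa h\,\omega(h)\le f(x)-\frac{\gamma\lambda h}8 .
$$
By \eqref{eq_initial}, one cannot make $T+1$ such steps in a row from the origin. Hence some queried point satisfies $\|\nabla f(x)\|_*\le\lambda$. By \eqref{eq_norms} and the choice of $\widehat x$, we get $\|\nabla f(\widehat x)\|_*\le2\lambda/\gamma$. Since $f$ is $1$-strongly convex,
$$
    f(\widehat x)-f(x_*)\le\tfrac12\|\nabla f(\widehat x)\|_*^2\le\frac{2\lambda^2}{\gamma^2}=\frac{\varepsilon\gamma^2}{32\kappa\Theta}\le\varepsilon\big(f(0)-f(x_*)\big).
$$
By Lemma~\ref{lem_list}, the number of queries satisfies \eqref{eq_upper} with $D_2=(130\Theta/\gamma^2+1)T$.
\end{proof}

Theorem~\ref{theo_lower}(2) and Theorem~\ref{theo_upper} together give \eqref{eq_main}. Taking $\gamma$ small, we obtain the exact critical level for every family of spaces whose prox-functions are uniformly regular.

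\begin{corollary}\label{cor_exact}
Consider any family of normed spaces equipped with prox-functions that have bounded ranges and a common modulus of smoothness. Let $\alpha_\star$ be the supremum of those $\alpha<1$ for which $\cN(\E^*,\alpha)$ is bounded on the family by a polynomial in $\dim\E$.
\begin{enumerate}
\item If $\alpha<\alpha_\star$, then $\Compl(\alpha,\kappa,\varepsilon)$ is bounded by a polynomial in $\dim\E$, for all fixed $\kappa$ and $\varepsilon$.
\item If $\alpha_\star<\alpha<1$, then it is not bounded by any polynomial in $\dim\E$, for all sufficiently large fixed $\kappa$ and all fixed $\varepsilon\le1/\kappa$.
\end{enumerate}
\end{corollary}

\begin{remark}
The level $\alpha_\star$ depends only on the norms, so it cannot be raised by another choice of such prox-functions. If $\psi$ is quadratic, then $\cF(\psi,\kappa)$ is invariant under translations. In this case, restarts replace \eqref{eq_upper} by $\lceil\log_2(1/\varepsilon)\rceil$ times its value at $\varepsilon=1/2$.
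\end{remark}

\begin{example}\label{ex_blocks}
The complexity is not determined by the existence of a single descent direction. Let $\E$ consist of three Euclidean blocks of the same arbitrary dimension, with
$$
    \|x\|=\sum_{j=1}^3\|x_j\|_2,\qquad\psi(x)=\frac32\sum_{j=1}^3\|x_j\|_2^2 .
$$
For a unit vector $e$, the vector $(e,-e/2,-e/2)$ and its two cyclic shifts have dual norm $1$ and sum zero. All three are within $3/4$ of $v=(e,e,e)/4$. So for $\alpha\ge3/4$, no direction is a descent direction for all gradients compatible with $v$.

However, let $v$ be any answer, and let $g_j$ be the largest block of a compatible gradient. Then $\|g_j-v_j\|_2\le\alpha\|g_j\|_2$, and so
$$
    \langle g_j,v_j/\|v_j\|_2\rangle\ge\sqrt{1-\alpha^2}\,\|g\|_* .
$$
Thus lists of three vectors suffice. For fixed $\kappa$ and $\varepsilon$ and every $\alpha<1$, the number of queries of Algorithm~\ref{alg_search} is then bounded independently of the dimension.
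\end{example}

\section{Critical levels of inexactness for non-Euclidean norms}\label{sect_levels}

In this section, the condition number may grow polynomially with the dimension, and no uniform regularity of the prox-function is assumed. We use three known results. Write $p'=p/(p-1)$. For $1<p\le2$, let $T_p(X)$ be the type $p$ constant of $X$. It is the least $T$ such that
$$
    \Ex\Big\|\sum_i\epsilon_ix_i\Big\|\le T\Big(\sum_i\|x_i\|^p\Big)^{1/p}
$$
for all finite sequences in $X$, where the $\epsilon_i$ are independent random signs.

\medskip
\noindent\textbf{The centering constant} \cite{Franchetti1990}, see also \cite{Shargorodsky2020}. For $1<p<\infty$, the least constant $C_p$ such that $\|\xi-\Ex\xi\|_{L_p}\le C_p\|\xi\|_{L_p}$ for all real random variables with finitely many values is
\begin{equation}\label{eq_Cp}
    C_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{p'-1}+(1-t)^{p'-1}\big)^{1/p'} .
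\end{equation}
It is continuous in $p$, and $C_p=C_{p'}$. Moreover, $C_p>1$ for $p\ne2$, and $C_p\to2$ as $p\to1$.

\medskip
\noindent\textbf{Pisier's theorem} \cite{Pisier1983}. For $1<p<2$ and $\lambda>1$, there is $c(p,\lambda)>0$ such that every finite-dimensional normed space $X$ has a subspace within Banach--Mazur distance $\lambda$ of $\ell_p^k$, for every positive integer $k\le c(p,\lambda)T_p(X)^{p'}$. The theorem is stated in \cite{Pisier1983} for the stable type $p$ constant. By Jensen's inequality, that constant is at least $T_p(X)$ times a positive number depending only on $p$.

\medskip
\noindent\textbf{Type and Euclidean distance.} There is an absolute constant $C$ such that
\begin{equation}\label{eq_kwapien}
    d(\E)\le Cn^{2/p-1}T_p(\E)T_p(\E^*),\qquad1<p\le2 .
\end{equation}
For $p=2$ this follows from Kwapie\'n's theorem \cite{Kwapien1972}. The general case follows by H\"older's inequality, because the type $2$ constant of an $n$-dimensional space can be computed with $n$ vectors, up to an absolute factor \cite{Tomczak1979,Tomczak1989}.

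\medskip
We begin with hyperplane sections of the ball of $\ell_q^k$.

\begin{lemma}\label{lem_lq}
Let $1<q<\infty$ and $1/C_q<\alpha<1$. There are $c_1,C>0$, depending only on $q$ and $\alpha$, such that $\ln\cN(\ell_q^k,\alpha)\ge c_1k-C$ for all $k$.
\end{lemma}

\begin{proof}
We use the normalized norm $\|g\|=(\frac1k\sum_j|g_j|^q)^{1/q}$. By the definition of $C_q$, there are a random variable $\xi$ with finitely many values and a number $b$ such that
$$
    \Ex\xi=0,\qquad\|\xi\|_{L_q}=1,\qquad\beta:=\|\xi-b\|_{L_q}<\alpha .
$$
Choose $\tau>0$ with $\beta+2\tau\le\alpha(1-2\tau)$. Let $W=\{g:\sum_jg_j=0\}$, and let $X=(X_1,\ldots,X_k)$ consist of independent copies of $\xi$. We claim that
\begin{equation}\label{eq_smallball}
    \Prob(\|X-c\|\le1-\tau)\le2e^{-c_1k},\qquad\forall c\in W .
\end{equation}

Let $A=\max|\xi|$. We may assume that $\|c\|\le A+1$, since otherwise the event is empty. Put $Y_j=q|X_j|^{q-1}\operatorname{sign}X_j$. By the convexity of $|t|^q$ and the equality $\sum_jc_j=0$,
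\begin{equation}\label{eq_linearize}
    \|X-c\|^q\ge\frac1k\sum_j|X_j|^q-\frac1k\sum_j(Y_j-\Ex Y_j)c_j .
\end{equation}
In the last term, the indices with $|c_j|>R$ contribute at most $2qA^{q-1}(A+1)^qR^{1-q}$. Fix $R$ so that this is at most $\tau/3$. The other summands are independent and bounded, and have mean zero. By Hoeffding's inequality, they contribute less than $\tau/3$, except with probability $e^{-c_1k}$. In the same way, the first term in \eqref{eq_linearize} exceeds $1-\tau/3$, except with probability $e^{-c_1k}$. Outside these two events, $\|X-c\|^q>1-\tau$. This proves \eqref{eq_smallball}.

Let $\bar X=\frac1k\sum_jX_j$ and $Z=X-\bar X\mathbf 1\in W$, where $\mathbf 1=(1,\ldots,1)$. For large $k$, the event
$$
    |\bar X|\le\tau,\qquad\|X-b\mathbf 1\|\le\beta+\tau
$$
has probability at least $1/2$. On this event, $Z$ belongs to the intersection of $W$ with the ball of radius $\beta+2\tau$ around $b\mathbf 1$. That intersection is covered by $\cN(\ell_q^k,\alpha)$ balls of radius $1-2\tau$ with centers $c\in W$. For one of these centers we then have $\|X-c\|\le1-\tau$. By \eqref{eq_smallball}, we get $\cN(\ell_q^k,\alpha)\ge e^{c_1k}/4$. Small values of $k$ are absorbed by the constant $C$.
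\end{proof}

The covering number is monotone with respect to both subspaces and quotients, and no complementation is required. This allows us to transfer the estimate to an arbitrary norm.

\begin{lemma}\label{lem_type}
Let $1<p<2$ and $1/C_p<\alpha<1$. There are $c,C>0$, depending only on $p$ and $\alpha$, such that every finite-dimensional normed space $\E$ satisfies
\begin{equation}\label{eq_type}
    \ln\cN(\E^*,\alpha)\ge c\,\max\{T_p(\E),T_p(\E^*)\}^{p'}-C .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\lambda>1$ with $\alpha/\lambda>1/C_p$. Let $k$ be the integer part of $c(p,\lambda)\max\{T_p(\E),T_p(\E^*)\}^{p'}$. We may assume that $k\ge1$. By Pisier's theorem, $\E^*$ or $\E$ has a subspace within distance $\lambda$ of $\ell_p^k$. In the second case, $\E^*$ has a quotient within distance $\lambda$ of $\ell_{p'}^k$. By Lemma~\ref{lem_cover}(2),
$$
    \cN(\E^*,\alpha)\ge\min\big\{\cN(\ell_p^k,\alpha/\lambda),\,\cN(\ell_{p'}^k,\alpha/\lambda)\big\} .
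$$
Since $C_p=C_{p'}$, Lemma~\ref{lem_lq} applies to both terms.
\end{proof}

For $0<\delta\le1/2$, we put
$$
    \alpha(\delta)=\frac1{C_{2/(1+\delta)}}<1 .
$$

\begin{theorem}\label{theo_levels}
Let $0<\delta\le1/2$, $\Lambda\ge1$ and $\alpha<1$. Let $\E$ be a normed space of dimension $n$, and suppose that one of the following conditions holds.
\begin{enumerate}
\item $d(\E)\ge n^\delta$ and $\alpha>\alpha(\delta)$.
\item The unit ball of $\E$ or of $\E^*$ lies between $K$ and $\Lambda K$, where $K$ is a polytope with at most $\exp(n^{1-\delta})$ vertices, and $\alpha>1/2$.
\end{enumerate}
There are $c>0$ and $n_0$, depending only on $\delta$, $\Lambda$ and $\alpha$, such that for $n\ge n_0$ and every prox-function with $\Theta\le n$,
\begin{equation}\label{eq_exp}
    \Compl(\alpha,n^2,n^{-2})\ge\exp(n^c).
\end{equation}
\end{theorem}

\begin{proof}
In both cases we find $p\in(1,2)$, depending only on $\delta$ and $\alpha$, such that $\alpha>1/C_p$ and one of the constants $T_p(\E)$, $T_p(\E^*)$ grows like a positive power of $n$.

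\smallskip
\textbf{(1)} By the continuity of $C_p$, there is $p\in(2/(1+\delta),2)$ with $\alpha>1/C_p$. Then $\delta+1-2/p>0$, and \eqref{eq_kwapien} gives
$$
    \max\{T_p(\E),T_p(\E^*)\}^2\ge n^{\delta+1-2/p}/C .
$$

\textbf{(2)} Since $C_p\to2$ as $p\to1$, there is $p\in(1,2)$ with $\alpha>1/C_p$. Let $X$ be the space, $\E$ or $\E^*$, for which $K\subset B_X\subset\Lambda K$, and let $m$ be the number of vertices of $K$. We use Maurey's argument \cite{Pisier1981}. Every $x\in K$ is the expectation of a random vertex. For independent copies $x_1,\ldots,x_k$ of this vertex, symmetrization gives
$$
    \Ex\Big\|x-\frac1k\sum_{i=1}^kx_i\Big\|\le\frac2k\,\Ex\Big\|\sum_{i=1}^k\epsilon_ix_i\Big\|\le2T_p(X)k^{-1/p'} .
$$
Take $k=\lceil(4\Lambda T_p(X))^{p'}\rceil$. Then $\Lambda K$, and hence $B_X$, is covered by $m^k$ balls of radius $1/2$. Comparing volumes, we get $m^k\ge2^n$. Therefore
$$
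    2\big(4\Lambda T_p(X)\big)^{p'}\ge k\ge n^\delta\ln2 .
$$

In either case, choose $\gamma>0$ with $\alpha-\gamma>1/C_p$. By Lemma~\ref{lem_type}, the number $M$ in \eqref{eq_M} is at least $\exp(n^c)$ for some $c\in(0,1/4)$ and all large $n$. Apply Theorem~\ref{theo_lower}(1) with $r=n^{1/4}$. Its condition on $\kappa=n^2$ holds for large $n$, since $\Theta^{3/2}r\le n^{7/4}$. After decreasing $c$, we get \eqref{eq_exp}.
\end{proof}

We now restate this for the usual class of functions that are $\mu$-strongly convex and have an $L$-Lipschitz gradient with respect to the norm. We say that a family of normed spaces \emph{tolerates} the level $\alpha$ if, on this class and with any $\alpha$-oracle, some method achieves \eqref{eq_goal} with probability at least $1/2$ in a number of queries polynomial in $n$, $L/\mu$ and $1/\varepsilon$.

\begin{corollary}\label{cor_levels}
Consider a family of normed spaces with unbounded dimensions.
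\begin{enumerate}
\item If the family tolerates every level $\alpha<1$, then $d(\E)=n^{o(1)}$ on it as $n=\dim\E\to\infty$.
\item If its spaces satisfy the polytope condition of Theorem~\ref{theo_levels}(2) with fixed $\delta$ and $\Lambda$, then it tolerates every level $\alpha<1/2$ and no level $\alpha>1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take a quadratic prox-function with $\Theta\le n$. Then $V_\psi(y,x)\le\frac n2\|y-x\|^2$, so every $f\in\cF(\psi,n^2)$ has $L/\mu\le n^3$. Both negative statements now follow from Theorem~\ref{theo_levels}.

The positive statement is the usual analysis of steepest descent. Let $g=\nabla f(x)$ and $v=\tg f(x)$, and let $u$ be a unit vector with $\langle v,u\rangle=\|v\|_*$. Then $\langle g,u\rangle\ge\|v\|_*-\alpha\|g\|_*$, and so
\begin{equation}\label{eq_angle}
    \langle g,u\rangle\ge\theta\|g\|_*
\end{equation}
with $\theta=1-2\alpha$. For $h=\theta\|v\|_*/(2L)$, we get from \eqref{eq_norms} and strong convexity
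$$
    f(x)-f(x-hu)\ge\tfrac12h\theta\|g\|_*\ge\frac{\theta^2(1-\alpha)\mu}{2L}\big(f(x)-f(x_*)\big).
$$
Thus $\mathcal O\big(\frac L\mu\ln\frac1\varepsilon\big)$ steps are enough for every fixed $\alpha<1/2$.
\end{proof}

\begin{example}
The polytope condition holds for $\ell_1^n$ and $\ell_\infty^n$, and for every norm $\|Ax\|_\infty$ where $A$ has polynomially many rows. It also holds for the nuclear and spectral norms on $k\times k$ matrices, for large $k$. Here $n=k^2$, and the matrices $uv^\top$, with $u$ and $v$ in a symmetric $1/4$-net of the sphere, span a polytope with $e^{\mathcal O(k)}$ vertices for which $\Lambda=2$. The critical level is $1/2$ for all these norms, and for all norms within a constant factor of them.
\end{example}

\begin{remark}\label{rem_sharp}
The order of $1-\alpha(\delta)$ cannot be improved. Let $0<\delta<1/2$, $1/p=1/2+\delta$ and $\E=\ell_p^n$, so that $d(\E)=n^\delta$. We check that steepest descent tolerates every $\alpha<1/C_p$.

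In the notation of the last proof, put $\bar v=v/\|v\|_*$ and $\Pi s=s-\langle s,u\rangle\bar v$. On the support of $v$, write $s_j=\xi_j\bar v_j$. Then $\Pi$ acts as the centering $\xi\mapsto\xi-\Ex\xi$ for the probabilities $|\bar v_j|^{p'}$, and it leaves the other coordinates unchanged. Hence $\|\Pi\|\le C_p$, and
$$
    \|\Pi g\|_*=\|\Pi(g-v)\|_*\le C_p\alpha\|g\|_* .
$$
It follows that $|\langle g,u\rangle|\ge(1-C_p\alpha)\|g\|_*$. Every point $g'$ of the segment $[v,g]$ also satisfies $\|g'-v\|_*\le\alpha\|g'\|_*$, so $\langle g',u\rangle$ does not vanish on this segment. Thus \eqref{eq_angle} holds with $\theta=1-C_p\alpha$.

It remains to compare the two constants. Put $\varphi_t(r)=\ln(t^{r-1}+(1-t)^{r-1})$. The logarithm of the expression in \eqref{eq_Cp} is $\varphi_t(p)/p+\varphi_t(p')/p'$. In its Taylor expansion at $r=2$, the terms of order zero and one vanish, and $\varphi_t'''$ is bounded near $2$ uniformly in $t$. Therefore
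$$
    \ln C_p=\frac{(2-p)^2}2\max_{0<t<1}t(1-t)\ln^2\frac t{1-t}+\mathcal O(|2-p|^3).
$$
So both $1-\alpha(\delta)$ and $1-1/C_{2/(1+2\delta)}$ are of order $\delta^2$ as $\delta\to0$.
\end{remark}

\section{Conclusions}

In this paper, we related the cost of relative inexactness in an arbitrary norm to the number of balls needed to cover an affine section of the dual ball, with centers in the affine subspace. For homogeneous prox-functions with fixed range and modulus of smoothness, and for fixed, large enough condition number and inverse accuracy, this number determines the critical level of inexactness exactly. When the condition number may be polynomial in the dimension, every norm that is polynomially far from the Euclidean one has a critical level below $1$. For polyhedral norms with few vertices or facets, this level equals $1/2$. Above these levels, no method with polynomially many queries can turn an estimate such as \eqref{eq_source} into a convergence guarantee, even for smooth objectives.

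Several questions remain open. The exponent in \eqref{eq_upper} grows with $\kappa$, so Algorithm~\ref{alg_search} is a complexity result rather than a practical method. We do not know whether the covering number also determines the critical level of every norm when $\kappa$ is polynomial in $n$. In particular, we have shown that $d(\E)=n^{o(1)}$ is necessary for tolerating all levels, and we do not claim that it is sufficient. Prox-functions that are not homogeneous, such as the entropy, and the absolute inexactness model are not covered by our analysis.

\end{document}
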